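# The Computational Price of Bandit Information in Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly selects a policy for a known Markov Decision Problem, whose costs are linear in $n$ features and change from round to round. She competes with the best policy that visits at most $k$ states. With unlimited computation, her regret is about $\sqrt{kT}$ under full information and $\sqrt{nkT}$ under bandit information, so the price of bandit information is $\sqrt n$. We ask whether a polynomial-time learner pays the same price. With full information, we attain $O^*(\sqrt{kT})$ in polynomial time. With bandit information we attain $O^*(k\sqrt{nT})$, which improves on the $O^*(n\sqrt T)$ of known efficient algorithms when $k\ll\sqrt n$. Under the Exponential Time Hypothesis this threshold is sharp: at $k=\sqrt n$, every polynomial-time learner has regret $n^{1-\varepsilon}\sqrt T$, and the price rises to $n^{3/4}$. We also show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the Geometric Hedge algorithm has no efficient implementation even on two-step problems.

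## 1 Introduction

The policies of a Markov Decision Problem (MDP) form a natural decision set for online linear optimization. Each policy has an expected feature vector $x\in\mathbb R^n$, and on round $t$ it costs $L_t\cdot x$. With full information the learner then sees $L_t$. With bandit information she sees only the cost of her own policy. Dani, Hayes and Kakade [2007] called the ratio of the two optimal regrets the *price of bandit information*.

Their Geometric Hedge algorithm has a useful property on MDPs. Call a policy *$k$-sparse* if it visits at most $k$ states with positive probability. Its actions elsewhere are irrelevant, so many policies are equivalent to it, and the regret against it is only $O^*(\sqrt{nkT})$, however large the MDP. Dani et al. remarked, without details, that dynamic programming implements their algorithm efficiently on MDPs. For deterministic transitions the problem is path planning, where efficient methods do exist [Takimoto and Warmuth, 2003, Maiti et al., 2025]. This paper asks what happens when transitions are random. Can *any* efficient learner match this guarantee?

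| Learner | Full | Bandit | Price |
|---|---|---|---|
| Unrestricted | $\sqrt{kT}$ | $\sqrt{nkT}$ | $\sqrt n$ |
| Efficient, $k\le\sqrt n$ | $\mathbf{\sqrt{kT}}$ | **at most** $\mathbf{k\sqrt{nT}}$ | **at most** $\mathbf{\sqrt{nk}}$ |
| Efficient, $k\ge\sqrt n$ | $\mathbf{\sqrt{kT}}$ | $n\sqrt T$ **(lower bound)** | $\mathbf{n/\sqrt k}$ |

Table 1: Worst-case regret against $k$-sparse policies, for $k\le n/2$ and $T$ a large polynomial in $n$. Bold entries are proved here. Logarithms of $T$ and of the size of the MDP are omitted. The last lower bound assumes the Exponential Time Hypothesis and holds up to a factor $n^\varepsilon$.

With full information, efficiency costs nothing. We use entropic regularization, in the manner of Koolen et al. [2010] and Zimin and Neu [2013], over a relaxation of the sparse policies modeled on Sherali and Adams [1990].

With bandit information, the best general efficient bound is $O^*(n\sqrt T)$ [Hazan and Karnin, 2016, Ito et al., 2020; see also Wei, 2026], which makes no use of sparsity. Work on MDPs with aggregate feedback [Cohen et al., 2021, Lancewicki and Mansour, 2025, Liu et al., 2026] lets the learner see her trajectory, which she cannot do here. We show that the auxiliary variables of our relaxation tell the learner how to explore without increasing her expected loss. This gives the bound of Geometric Hedge with $k$ replaced by $k^2$.

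Our main result is that this square cannot be avoided. The learner may play any policy, and offline optimization over all policies is easy. The difficulty lies in exploration: a policy spread over many states returns a weak signal, and a concentrated policy is hard to find. A similar gap between $k$ and $k^2$ is known for sparse principal components under an average-case assumption [Berthet and Rigollet, 2013], whereas our assumption is a worst-case one. Earlier computational barriers in online learning concern black-box experts [Hazan and Koren, 2016] or learners limited to observing a few features [Foster et al., 2016]. Shamir [2015] showed that the price can exceed $\sqrt n$ for statistical reasons. We know of no earlier example in which it does so for computational reasons alone.

Two limits should be stated. First, the sharp lower bound uses MDPs with many more states than features. With one feature per state-action pair, we prove only that the gap exceeds every polylogarithm. Second, although the exponent of $k$ in $k\sqrt{nT}$ cannot be lowered, we do not prove this bound tight at each $k<\sqrt n$.

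Section 2 sets up the model, Section 3 gives the algorithms, and Section 4 proves the lower bounds.

## 2 Preliminaries

An MDP $M$ has $H$ layers of states, and starts at a random state of the first layer. A state-action pair $i=(s_i,a_i)$ outside the last layer leads to a state $s$ of the next layer with probability $P(s\mid i)$. There are $N$ pairs, and pair $i$ has a feature vector $\phi_i\in\mathbb R^n$. All these numbers are rational and listed explicitly, in $|M|$ bits. The MDP is *tabular* if $n=N$ and $\phi_i=\vec e_i$. The notation $O^*$ hides powers of $\ln(|M|T)$, and $\dagger$ denotes transpose.

A policy $\pi$ assigns an action to each state. Its *flow* $z^\pi\in\mathbb R^N$ lists the probability that each pair is used. Write $\Phi z=\sum_i z_i\phi_i$. The decision set is $D=\{\Phi z^\pi\}$. By passing to a subspace, we may assume that it spans $\mathbb R^n$.

An oblivious adversary fixes *admissible* losses $L_1,\dots,L_T$, meaning that $|L_t\cdot x|\le1$ on $D$. On round $t$ the learner picks any policy, with feature vector $x_t$, and loses $\ell_t=L_t\cdot x_t$. Her regret is
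$$R_k=\sum_t L_t\cdot x_t-\min_{\pi\ k\text{-sparse}}\ \sum_t L_t\cdot\Phi z^\pi .$$
Guarantees are required only when a $k$-sparse policy exists, which forces $H\le k$. A learner is *efficient* if, given $M$, $k$ and $T$, she runs in time polynomial in $|M|$, $T$ and the length of her feedback.

The flows of randomized policies form a polytope, defined by nonnegativity and a conservation equation at each state. Every flow $z$ comes from the randomized policy that takes action $a$ at $s$ with probability proportional to $z_{s,a}$. Drawing these actions independently at all states gives a deterministic policy whose expected flow is $z$. We call this *playing $z$*.

Let $z$ be the flow of a randomized policy $\pi$. Let $o_\pi(i)$ and $o_\pi(s)$ list the probabilities of using each pair when we start from the pair $i$, or the state $s$, and then follow $\pi$. For any one layer,
$$\sum_{i\in\text{layer}}z_i\,o_\pi(i)=\sum_{i\in\text{layer}}z_i\,o_\pi(s_i)\le z, \tag{1}$$
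since both sums equal $z$ on this and later layers and vanish on earlier ones. For any flow $z'$, summing $o_\pi(i)=\vec e_i+\sum_sP(s\mid i)o_\pi(s)$ with weights $z'_i$ gives the performance difference identity [Kakade and Langford, 2002]:
$$z'-z=\sum_i z'_i\,\big(o_\pi(i)-o_\pi(s_i)\big). \tag{2}$$

Our benchmark is the following bound. It is what the proof of Theorem 3.3 of Dani et al. [2007] gives when the initial weights and exploration distribution are left general.

**Proposition 2.1.** *Let Geometric Hedge start from weights $p_1$ and explore with a distribution whose second moment $C$ satisfies $x^\dagger C^{-1}x\le\Gamma$ on $D$. Let its learning rate be $\eta$ and its exploration rate be $\gamma=\eta\Gamma\le1/2$. Suppose each $L_t$ varies by at most $\Delta$ over $D$. Then for every $B\subseteq D$, its expected total loss exceeds that of the worst decision in $B$ by at most*
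$$\frac{\ln(1/p_1(B))}{\eta}+\eta nT+\gamma\Delta T.$$

A uniformly random policy has the same flow as a given $k$-sparse policy with probability at least $N^{-k}$. One can take $\Gamma=n$ [Bubeck et al., 2012], so an unrestricted learner achieves $\mathbb E R_k=O(\sqrt{nkT\ln N})$.

## 3 Upper Bounds

Both algorithms work over one polytope. Let $p_{\min}$ be the least positive probability in $M$. Let $J$ consist of all $j=(i,\lambda)$, where $i$ is a pair and $\lambda$ is a power of two in $(p_{\min}^H/2,1]$. Informally, $y_{i,\lambda}$ will be our belief that the best sparse policy uses $i$ with probability about $\lambda$. Define
$$z(y)_i=\sum_\lambda\lambda\,y_{i,\lambda}.$$
Let $Y$ be the set of $y\in\mathbb R^J_{\ge0}$ such that $z(y)$ is a flow and there are flows $w^j$, one for each $j=(i,\lambda)$ with $y_j>0$, satisfying
$$w^j_i\ge\lambda,\qquad \sum_j y_jw^j\le 2k\,z(y). \tag{3}$$
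These conditions are linear in the variables $y_j$ and $y_jw^j$. So $Y$ is the projection of an explicit polytope of polynomial size.

**Lemma 3.1.** *Every $y\in Y$ has $\sum_jy_j\le2k$. The flow $z^*$ of any $k$-sparse policy equals $z(y^*)$ for some $y^*\in Y\cap[0,2]^J$.*

*Proof.* For the first claim, sum the last inequality of (3) over the first layer. For the second, take each of the at most $k$ pairs with $z_i^*>0$ and choose $\lambda$ with $\lambda\le z_i^*<2\lambda$. Set $y^*_{i,\lambda}=z_i^*/\lambda$ and $w^{i,\lambda}=z^*$. Set all other coordinates to zero. □

Delete from $J$ the coordinates that vanish on all of $Y$, which can be found by linear programming. Put $\Lambda=\ln(3|J|)=O(\ln|M|)$ and $\Psi(y)=\sum_j(y_j\ln y_j-y_j)$. Given loss estimates $\widehat L_t$, we follow the regularized leader:
$$y_t=\arg\min_{y\in Y}\ \eta\sum_{t'<t}\widehat L_{t'}\cdot\Phi z(y)+\Psi(y). \tag{4}$$
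All coordinates of $y_t$ are positive.

**Proposition 3.2.** *Suppose that $c_t\in\mathbb R^J$ satisfies $\eta c_{t,j}\ge-1$, and that $c_t\cdot y-\widehat L_t\cdot\Phi z(y)$ is constant on $Y$. Then for the flow $z^*$ of any $k$-sparse policy,*
$$\sum_t\widehat L_t\cdot\Phi\big(z(y_t)-z^*\big)\le\frac{2k\Lambda}{\eta}+\eta\sum_{t,j}y_{t,j}c_{t,j}^2 .$$

*Proof.* Replacing the losses by the $c_t$ changes neither the iterates nor the left side. The standard bound for (4) [Lattimore and Szepesvári, 2020, Chapter 28] is then
$$\frac{\Psi(y^*)-\min_Y\Psi}{\eta}+\frac1\eta\sum_{t,j}y_{t,j}\big(e^{-\eta c_{t,j}}-1+\eta c_{t,j}\big).$$
We have $e^{-u}-1+u\le u^2$ for $u\ge-1$, and $\Psi(y^*)\le0$. Finally, $u\ln u-u\ge-u\ln|J|-1/|J|$ for $u\ge0$, so Lemma 3.1 gives $\Psi\ge-2k\Lambda$ on $Y$. □

### 3.1 With Full Information

Here the learner sets $\widehat L_t=L_t$ and plays $z(y_t)$.

**Theorem 3.3.** *With $\eta=\sqrt{k\Lambda/(2T)}$, this learner has $\mathbb ER_k\le6\sqrt{k\Lambda T}$.*

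*Proof.* Let $V$ be the optimal cost-to-go under $L_t$, and define
$$r_i=L_t\cdot\phi_i+\sum_sP(s\mid i)V(s)-V(s_i)\ge0.$$
Every flow $w$ satisfies $r\cdot w=L_t\cdot\Phi w-\min_{x\in D}L_t\cdot x\le2$. So we may take $c_{t,j}=\lambda r_i$ for $j=(i,\lambda)$. By (3), $0\le c_{t,j}\le r\cdot w^j\le2$. Hence $\sum_jy_{t,j}c_{t,j}^2\le2\,r\cdot z(y_t)\le4$, and Proposition 3.2 bounds the regret by $2k\Lambda/\eta+4\eta T$. □

### 3.2 With Bandit Information

The bandit learner plays a mixture of flows with mean $z(y_t)$. The next lemma uses the witnesses $w^j$ to make this mixture informative.

**Lemma 3.4.** *Given $y\in Y$ with positive coordinates, one can efficiently find flows $z^{j+}$ and $z^{j-}$ for $j\in J$, and a distribution $p$ on at most $2|J|+1$ flows that include them, with the following properties. Write $v_j=z^{j+}-z^{j-}$.*

1. *The mean of $p$ is $z(y)$.*
2. *For every $y'\in Y$, we have $z(y')-z(y)=\sum_jy'_jv_j$.*
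3. *For every $L\in\mathbb R^n$, we have $\sum_jy_j(L\cdot\Phi v_j)^2\le12k\,\mathbb E_{w\sim p}(L\cdot\Phi w)^2$.*

*Proof.* Let $z=z(y)$, and let $\pi$ and $\pi_j$ be the randomized policies of $z$ and $w^j$. For $j=(i,\lambda)$ put
$$z^{j+}=w^j-\lambda o_{\pi_j}(i)+\lambda o_\pi(i),\qquad z^{j-}=w^j-\lambda o_{\pi_j}(i)+\lambda o_\pi(s_i).$$
Each vector reroutes $\lambda$ units leaving $s_i$, so conservation still holds. Each is nonnegative, by $w_i^j\ge\lambda$ and (1). Thus both are flows. Since $v_j=\lambda(o_\pi(i)-o_\pi(s_i))$, property 2 is (2).

By (3) and (1),
$$\sum_jy_j(z^{j+}+z^{j-})\le2\sum_jy_jw^j+\sum_iz_i\big(o_\pi(i)+o_\pi(s_i)\big)\le(4k+2H)z\le6kz .$$
Give each of $z^{j+}$ and $z^{j-}$ probability $y_j/(6k)$. What remains of $z$ is nonnegative and satisfies the conservation equations scaled by the remaining probability. It is therefore that probability times a flow, which we add to $p$. This gives property 1. Property 3 follows from $(a-b)^2\le2a^2+2b^2$. □

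Fix $n$ policies whose feature vectors form a basis. Given an explicit list of flows that includes these, one can efficiently find a *design*: a distribution on the list whose feature second moment $C$ satisfies $(\Phi w)^\dagger C^{-1}\Phi w\le2n$ for every listed $w$ [Khachiyan, 1996]. The estimator below is that of Dani et al. [2007].

---

**Algorithm 3.1** SPARSEHEDGE$(M,k,\gamma,\eta)$

**for** $t\leftarrow1$ **to** $T$

1. Compute $y_t$ from (4), and then $p_t$ from Lemma 3.4.
2. Compute a design $e_t$ on the support of $p_t$ together with the basis.
3. Draw $w_t$ from $\widehat p_t=(1-\gamma)p_t+\gamma e_t$. Play $w_t$ and observe $\ell_t$.
4. Set $C_t=\mathbb E_{w\sim\widehat p_t}[\Phi w(\Phi w)^\dagger]$ and $\widehat L_t=\ell_tC_t^{-1}\Phi w_t$.

---

**Theorem 3.5.** *Let $T\ge4n\Lambda$, $\gamma=\sqrt{n\Lambda/T}$ and $\eta=\gamma/(4n)$. On every admissible sequence, Algorithm 3.1 has*
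$$\mathbb ER_k\le16\,k\sqrt{n\Lambda T}.$$

For smaller $T$ this bound exceeds $2T$, so it holds for any learner.

### 3.3 Analysis of Algorithm 3.1

*Proof of Theorem 3.5.* Given the past and $w_t$, the mean of $\ell_t$ is $L_t\cdot\Phi w_t$. So $\widehat L_t$ is unbiased. Moreover,
$$\mathbb E[\widehat L_t^\dagger C_t\widehat L_t]\le\mathbb E[(\Phi w_t)^\dagger C_t^{-1}\Phi w_t]=n.$$
Take $c_{t,j}=\widehat L_t\cdot\Phi v_j$, using the vectors $v_j$ of round $t$. By property 2, $c_t\cdot y-\widehat L_t\cdot\Phi z(y)$ is constant on $Y$. The design ensures that $|(\Phi w)^\dagger C_t^{-1}\Phi w'|\le2n/\gamma$ for all listed $w,w'$, so $|c_{t,j}|\le4n/\gamma=1/\eta$. By property 3 and $\gamma\le1/2$,
$$\mathbb E\sum_jy_{t,j}c_{t,j}^2\le24k\,\mathbb E[\widehat L_t^\dagger C_t\widehat L_t]\le24kn.$$
By property 1, the learner's expected loss on round $t$ exceeds $L_t\cdot\Phi z(y_t)$ by at most $2\gamma$. Proposition 3.2 now gives
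$$\mathbb ER_k\le\frac{2k\Lambda}\eta+24\eta knT+2\gamma T\le\frac{2k\Lambda}\eta+32\eta knT=16k\sqrt{n\Lambda T}.\qquad\square$$

Both learners are efficient. The ellipsoid method finds a positive point of $Y$ within $\ell_1$ distance $1/T^2$ of the minimizer (4). Since the $c_{t,j}$ are bounded as above, using that point changes either bound by $O(1)$.

## 4 Lower Bounds

### 4.1 With Full Information

Take one layer of $k$ equally likely states, where state $s$ has two actions with features $\pm k\vec e_s$. Every policy is $k$-sparse, and $D=\{-1,1\}^k$. Theorem 4.2 of Dani et al. [2007] gives regret $\Omega(\sqrt{kT})$ on this set. So Theorem 3.3 is optimal up to a logarithm.

### 4.2 With Bandit Information

Giving each of the $k$ states $\lfloor n/k\rfloor$ actions yields the multitask bandit problem. With our normalization its regret is $\sqrt{nkT}$, up to logarithms [Cohen et al., 2017]. This completes the first row of Table 1. To prove more for efficient learners, we use them to test whether an MDP has a concentrated policy.

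**Example 4.1.** Suppose each state $s$ of the last layer has two actions $\pm1$ and a vector $g_s\in\{-1,0,1\}^m$. Let $\mu_\pi$ be the distribution of the last state under $\pi$, and put
$$u^\pi=\sum_s\mu_\pi(s)\,\pi(s)\,g_s.$$
Let $\theta$ be uniform in $\{-1,1\}^m$. Fix rationals $G\ge1$ and $\rho\ge G/m$ such that $\mathbb E|\theta\cdot g_s|\ge G$ for all $s$. Set
$$T=m^8,\qquad b=\lceil\ln T\rceil,\qquad\delta=\frac{G}{4b\rho\sqrt T}.$$
Draw $\theta$ once, and draw $\xi_t\sim\mathcal N(0,b^{-2})$ independently on each round. A last-layer pair $(s,a)$ costs $\xi_t+\delta a\,\theta\cdot g_s$, and all other pairs are free. Thus $\pi$ loses $\xi_t+\delta\,\theta\cdot u^\pi$. These costs are linear in the tabular features. They are also linear in the $m+1$ features equal to $(1,ag_s)$ on the last layer and zero elsewhere.

If the learner's policies have vectors $u_1,\dots,u_T$, her *score* is $-\frac1T\sum_t\theta\cdot u_t\in[-m,m]$.

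**Lemma 4.2.** *For large $m$, the following hold.*

*(a) If $\|u^\pi\|_2^2\le\rho$ for every $\pi$, then every bandit learner has expected score at most $0.4G$.*

*(b) If a $k$-sparse policy exists, and the learner has $\mathbb ER_k\le G^2\sqrt T/(12b\rho)$ on all admissible sequences, then her expected score is at least $0.6G$.*

*Proof.* (a) Let $\bar\theta_i$ be the mean of $\theta_i$ given the other coordinates and the whole transcript, including the learner's coins. Fix the other coordinates, and let $f_\pm$ be the densities of the transcript when $\theta_i=\pm1$. The conditional mean of $\bar\theta_i^2$ is
$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac{\mathrm{KL}(f_+\|f_-)+\mathrm{KL}(f_-\|f_+)}2.$$
The chain rule for divergence gives $\mathbb E\bar\theta_i^2\le2\delta^2b^2\,\mathbb E\sum_tu_{t,i}^2$. Summing over $i$, we get $\mathbb E\|\bar\theta\|_2^2\le2\delta^2b^2\rho T$. Therefore
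$$|\mathbb E\,\theta\cdot u_t|=|\mathbb E\,\bar\theta\cdot u_t|\le\sqrt2\,\delta b\rho\sqrt T<0.36G.$$

(b) Change the last action of a $k$-sparse policy to $-\operatorname{sign}(\theta\cdot g_s)$. The policy stays $k$-sparse, and its expected score is at least $G$. Since $\delta m\le1/2$, the losses are admissible unless some $|\xi_t|>1/2$, which has probability $m^{-\omega(1)}$. The $\xi_t$ cancel in the regret, and the assumed bound equals $\delta TG/3$. So the learner's expected score is at least $2G/3-o(1)$. □

Averaging $O(m^2)$ simulated runs therefore distinguishes (a) from (b). In the simulation we clock the learner, substitute a default policy if she fails to name one, and give inadmissible runs score zero. Finite precision causes no difficulty. All values $\delta\,\theta\cdot u^\pi$ lie on a grid whose spacing has polynomially many bits, and we round $\xi_t$ down to this grid. The feedback is then a function of the unrounded feedback, so (a) still applies.

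We begin with tabular MDPs. A *label cover* instance consists of a bipartite graph $(V,W,E)$, an alphabet $\Sigma$, and maps $f_e:\Sigma\to\Sigma$. A labeling satisfies $e=(v,w)$ if $f_e$ sends the label of $v$ to that of $w$. For every constant $c'$, it is NP-hard to distinguish satisfiable instances of size $S$ from those in which no labeling satisfies more than a $\ln^{-c'}S$ fraction of the edges [Dinur and Steurer, 2014].

**Theorem 4.3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient bandit learner has $\mathbb ER_k=O^*(\sqrt{nkT})$ on all two-layer tabular MDPs.*

*Proof.* Let $q=\lfloor\ln^{c'}S\rfloor$. Take a polynomial-size family $\mathcal F$ of hash functions $\Sigma\to[q]$ under which distinct labels collide with probability at most $1/q$. Repeat the family until $|E||\mathcal F|\ge|V||\Sigma|$.

The first state is the left endpoint $v$ of a random edge, and its actions are the labels $\sigma$. We then draw a random edge $e$ at $v$, a random edge $e'$ with the same right endpoint, and a random $F\in\mathcal F$. The second state is $(e',F,F(f_e(\sigma)))$. There are $m=q|E||\mathcal F|$ second states, each with two actions, so $n\le3m$. In Example 4.1 take $g_s=\vec e_s$, $G=1$ and $\rho=2/m$.

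If the instance is satisfiable, a satisfying labeling reaches one second state for each $(e',F)$. It is therefore $k$-sparse for $k=2m/q$.

In the other case, fix any policy. The pair $(e',F)$ is uniform. Given $e'$, two independent draws of $f_e(\sigma)$ coincide with probability at most that of the likeliest label. Averaged over $e'$ this is at most $1/q$, because the likeliest labels define a labeling of $W$. Hashing adds at most $1/q$. Thus
$$\|u^\pi\|_2^2=\|\mu_\pi\|_2^2\le\frac{2/q}{|E||\mathcal F|}=\rho.$$

By Lemma 4.2, a learner with regret at most $m\sqrt T/(24b)$ separates the two cases. Since $\sqrt{nk}\le m\sqrt{6/q}$, any bound $O^*(\sqrt{nkT})$ is this small once $c'$ is large enough. □

**Corollary 4.4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the algorithm* GEOMETRICHEDGE$(D,\gamma,\eta)$, *with uniform initial weights and spanner exploration, cannot be simulated in polynomial time on two-layer tabular MDPs.*

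*Proof.* Modify the MDP above so that, with probability $1/T$, the second state is uniform. This preserves $\|\mu_\pi\|_2^2\le\rho$, and it gives distinct policies distinct flows.

In the satisfiable case, let $B$ consist of the policies that agree with the comparator of Lemma 4.2(b) on the states it visited before the modification. Then $p_1(B)\ge n^{-k}$, and every member of $B$ scores at least $1-2/T$. Apply Proposition 2.1 with $\Gamma=n^2$, $\Delta=2\delta$ and $\eta=\sqrt{k/(nT)}$. The regret against $B$ is at most $(1+\ln n)\sqrt{nkT}+O(m^3)$. For $c'=5$ this is $o(\delta T)$, so the expected score is $1-o(1)$. In the other case it is at most $0.4$. □

For the sharp bound we assume the randomized Exponential Time Hypothesis (ETH) [Impagliazzo et al., 2001]: no bounded-error algorithm decides 3-SAT with $m_0$ clauses in time $2^{o(m_0)}$.

**Theorem 4.5.** *Assume ETH. Fix $\varepsilon>0$, a rational $\kappa\in[1/2,1]$, and an efficient bandit learner. For infinitely many $n$, there are an MDP with $n$ features and $\ln|M|\le n^\varepsilon$, a horizon $T\le n^8$, and an admissible sequence on which*
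$$\mathbb ER_k\ge n^{1-\varepsilon}\sqrt T,\qquad\text{where }k=\lceil n^\kappa\rceil .$$

When $\kappa=1/2$, Proposition 2.1 gives regret $O(n^{3/4+\varepsilon}\sqrt T)$ on the same MDPs. This gap of $n^{1/4}$ is the largest possible up to logarithms, since $\min\{k\sqrt n,n\}\le n^{1/4}\sqrt{nk}$.

### 4.3 Proof of Theorem 4.5

We build an MDP from a formula. If the formula is satisfiable, some policy will visit about $K$ states. If not, every policy will spread over about $K^2$ final states. Labeling random parts of a formula to get a nearly linear gap is an idea of Dinur and Manurangsi [2018]. Checking all pairs of parts directly would cost $K^2$ visited states, so we pass the labels through a network of small degree.

**The formula.** We use the quasilinear PCP theorem [Dinur, 2007]. In polynomial time it converts a 3-CNF with $m_0$ clauses into a 3-CNF $\psi$ with $\nu$ variables, where $m_0\le\nu\le m_0\ln^Cm_0$. Each variable occurs in at least one and at most $O(1)$ clauses. If the original formula is satisfiable, so is $\psi$. Otherwise every assignment violates $\Omega(\nu)$ clauses of $\psi$.

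Fix an integer $h$ with $7/(2h+4)\le\varepsilon$. Asymptotic notation refers to $\nu\to\infty$ with $h$ fixed. Put
$$d=\nu^{4h},\quad K=d^h,\quad\alpha=(\ln\nu)^{-C-1},\quad t_0=480h^2,\quad w=8ht_0,\quad r=\lceil3\alpha^{-3w}\ln\nu\rceil .$$
Note that $r$ is polylogarithmic in $\nu$.

**The network.** A *route* is a string $\omega\in[d]^{3h-1}$. It passes through the $2h$ *places* $(j,\omega_j\cdots\omega_{j+h-1})$, for $1\le j\le2h$. Call a place *early* if $j\le h$, and *late* otherwise. On a uniform route, each place is uniform among $K$ possibilities. Each late place is independent of the first place, and each early place is independent of the last.

For every place $p$, form a set $U_p$ by including each variable independently with probability $\alpha$. For a set $E$ of places, write $U(E)=\bigcap_{p\in E}U_p$, where $U(\emptyset)$ contains all variables.

**Lemma 4.6.** *With probability $1-o(1)$, every $|U_p|\le2\alpha\nu$ and the following holds. For any $r$ pairwise disjoint sets $E_1,\dots,E_r$ of at most $w$ places each, all but $\sqrt\nu$ clauses have their variables inside some $U(E_i)$. In particular, all but $3\sqrt\nu$ variables lie in some $U(E_i)$.*

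*Proof.* The size bound is Chernoff's inequality. For a fixed family, a given clause is missed with probability at most $(1-\alpha^{3w})^r\le\nu^{-3}$. These events are independent for clauses with disjoint variables. Any $\sqrt\nu$ clauses include $f=\Omega(\sqrt\nu)$ with disjoint variables. So the family fails with probability at most $(O(\nu)\cdot\nu^{-3})^f$. There are at most $(2hK+1)^{rw}=\exp(\operatorname{polylog}\nu)$ families, and a union bound finishes the proof. □

**The MDP.** An episode follows a uniform route, revealed one place at a time. At place $p$, the action is an assignment to $U_p$, called a *label*.

- At the first place, the state is just $p$. The label must satisfy every clause whose variables lie in $U_p$. (If no such label exists, we reject $\psi$ at once.)
- At each later place, the state consists of $p$ and the part of the previous label that lies in $U_p$. The label must extend this partial assignment.
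- After the last place $p$ receives a label $\tau$, the episode moves to the final state $(p,\tau)$, which has two actions $\pm1$.

If $\psi$ is satisfiable, consider the policy that always follows one satisfying assignment. It visits at most $d$ states per place, and $K$ final states. It is therefore $d^{h+2}$-sparse.

**Lemma 4.7.** *Suppose that $\psi$ is unsatisfiable and the conclusion of Lemma 4.6 holds. Then for large $\nu$, every policy has $\|\mu_\pi\|_2^2\le d/K^2$.*

*Proof.* Fix $\pi$. Let $\sigma_p$ be its label at a first place $p$, and let $\tau_{p'}$ be its likeliest label at a last place $p'$. A route determines all the labels along it. Call a route $\omega$ from $p$ to $p'$ a *hit* if it ends with the label $\tau_{p'}$. In that case $\sigma_p$ and $\tau_{p'}$ agree on $U(\omega)$, where we identify $\omega$ with its set of places.

Each last place has probability $1/K$, so $\|\mu_\pi\|_2^2\le\Pr[\text{hit}]/K$. Suppose that $\Pr[\text{hit}]>d/K$. We will construct an assignment that violates $o(\nu)$ clauses.

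*Step 1: partition the hits.* We use a decomposition familiar from sunflower arguments [Alweiss et al., 2020]. Fix a first place $p$, and consider the hits from $p$ that have not yet been assigned to a class. Choose a maximal set of places $E\ni p$ that is contained in at least a $\nu^{-|E|}$ fraction of them. Those containing $E$ form a *left class* with *core* $E$. Remove them and repeat. Define *right classes* in the same way from the last places. By maximality,
$$\text{a place outside the core of a class lies on at most a }1/\nu\text{ fraction of its hits.} \tag{5}$$

Each class removes at least a $\nu^{-2h}=d^{-1/2}$ fraction of what remains at its place. So there are $O(K\sqrt d\ln d)$ classes in all. Call a left class *bad* if its core contains a late place, and a right class bad if its core contains an early place. By independence, a uniform route lies in a given bad class with probability at most $K^{-2}$. The bad classes thus have total probability $o(d/K)$. Hence a uniform *hit* lies in a bad class with probability $o(1)$.

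*Step 2: walk on the classes.* Define a Markov chain $Q$ on left classes. From class $a$, draw a uniform hit $\omega\in a$, then a uniform hit $\omega'$ in the right class of $\omega$, and move to the left class of $\omega'$. Weighting classes by size gives a stationary distribution, under which $\omega$ and $\omega'$ are each uniform hits.

Write $E_a$ for the core of $a$, and $\sigma_a$ for the label of its first place. A $t$-step walk from $a$ to a class $c$ uses $2t$ hits and has two properties.

(i) If a variable lies in $U_p$ for every place $p$ on these hits, then $\sigma_a$ and $\sigma_c$ agree on it.

(ii) A fixed place $p\notin E_a$ appears on these hits with probability at most $2t/\nu$.

Property (i) follows by chaining the agreements along the hits. For (ii), each hit is drawn from a class whose core is either $E_a$ or a subset of the previous hit. So (5) applies to $p$ until it first appears.

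*Step 3: find classes whose walks overlap.* We use the entropy increment method for random walks [Kaimanovich and Vershik, 1983]. Let $X_0,X_1,\dots$ be the stationary chain. The conditional entropy $\mathrm{Ent}(X_t\mid X_0)$ lies between $0$ and $3h\ln d=12h^2\ln\nu$. By the Markov property and stationarity,
$$\mathrm{Ent}(X_{t+1}\mid X_0)-\mathrm{Ent}(X_t\mid X_0)=\mathbb E\,\mathrm{KL}\big(Q^t(X_1,\cdot)\,\big\|\,Q^{t+1}(X_0,\cdot)\big).$$
So for some $1\le t\le t_0$, the right side is at most $(\ln\nu)/40$. By Markov's inequality and Step 1, we can fix a value of $X_0$ for which the following all hold together with probability at least $1/2$:

- the divergence above is at most $(\ln\nu)/10$;
- the class $X_1$ is not bad;
- the right class used to reach $X_1$ is not bad.

Let $\zeta=Q^{t+1}(X_0,\cdot)$. On this event, the core of $X_1$ consists of early places of $\omega'$, and the core of the right class contains no early place. By (5), the probability that the event holds and a given place lies in the core of $X_1$ is at most $1/\nu$. We can therefore greedily choose $\lceil\nu^{1/5}\rceil$ classes $a$ with pairwise disjoint cores and $\mathrm{KL}(Q^t(a,\cdot)\|\zeta)\le(\ln\nu)/10$.

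For each chosen class, let
$$S_a=\{(c,x):0\le x\le\min(Q^t(a,c),\zeta(c))\}.$$
These are subsets of the region under $\zeta$, which has measure one. The Bretagnolle–Huber inequality $\sum_c\min(f(c),\zeta(c))\ge\frac12e^{-\mathrm{KL}(f\|\zeta)}$ shows that each has measure at least $\frac12\nu^{-1/10}$.

Remove from each $S_a$ every intersection $S_a\cap S_{a'}$ of measure below $\nu^{-1/2}$. Each set loses measure $O(\nu^{-3/10})$, so the remaining measures sum to at least $\frac14\nu^{1/10}\ge r$. Some point therefore lies in $r$ of the trimmed sets. The corresponding classes form a family $\mathcal A$ of size $r$ in which every pair satisfies
$$\sum_c\min\big(Q^t(a,c),Q^t(a',c)\big)\ge\nu^{-1/2}. \tag{6}$$

*Step 4: these classes nearly agree.* Fix distinct $a,a'\in\mathcal A$. By (6), we can couple $t$-step walks from $a$ and $a'$ so that they end in the same class with probability at least $\nu^{-1/2}$. Together the two walks use at most $w$ places. By (ii), they touch a prescribed set of at most $rw$ places outside $E_a\cup E_{a'}$ with probability at most $4trw/\nu=o(\nu^{-1/2})$.

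So we can greedily find $r$ pairs of meeting walks whose place sets, with $E_a\cup E_{a'}$ deleted, are pairwise disjoint. Apply Lemma 4.6 to these $r$ sets, and then (i). It follows that $\sigma_a$ and $\sigma_{a'}$ disagree on at most $3\sqrt\nu$ variables of $U(E_a)\cap U(E_{a'})$. Call these variables *disputed*. Over all pairs there are at most $3r^2\sqrt\nu$ of them.

Give each variable its value under some $\sigma_a$, $a\in\mathcal A$, for which $U(E_a)$ contains it. If there is none, choose arbitrarily. The $r$ cores are disjoint, so by Lemma 4.6 all but $\sqrt\nu$ clauses lie inside some $U(E_a)$. Such a clause is satisfied by $\sigma_a$, and hence by our assignment unless it has a disputed variable. The assignment therefore violates $O(r^2\sqrt\nu)=o(\nu)$ clauses, a contradiction. □

It remains to compress the final states into few features.

*Proof of Theorem 4.5.* Let $m=d^{2h+4}$ and $n=m+1$. Give each final state an independent uniform vector $g_s\in\{-1,1\}^m$, and use the $m+1$ features of Example 4.1. Then $|M|=2^{O(\alpha\nu)}=2^{o(m_0)}$, and $\ln|M|\le\nu\le n^\varepsilon$. By Khintchine's inequality we may take $G=\sqrt m/2$. We take $\rho=d^6$.

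If $\psi$ is satisfiable, a $k$-sparse policy exists, because $k\ge\sqrt m=d^{h+2}$.

Suppose instead that $\psi$ is unsatisfiable. By Hoeffding's inequality over $1/4$-nets of two spheres, a matrix formed from at most $m$ fixed columns $g_s$ has operator norm above $4\sqrt{\nu m}$ with probability at most $2\cdot81^me^{-2\nu m}$. There are at most $e^{\nu m}$ such matrices, so with probability $1-o(1)$ none exceeds this norm.

Now fix a policy. Following Candès et al. [2006], sort the final states by decreasing $\mu_\pi(s)$ and cut them into blocks of $m$. The $\ell_2$ norm of each block after the first is at most the $\ell_1$ norm of the previous block divided by $\sqrt m$. By Lemma 4.7,
$$\|u^\pi\|_2\le4\sqrt{\nu m}\,\Big(\|\mu_\pi\|_2+\frac1{\sqrt m}\Big)\le4\sqrt\nu\,(d^{5/2}+1)\le d^3 .$$
So Lemma 4.2(a) applies.

The regret allowed in Lemma 4.2(b) is
$$\frac{m\sqrt T}{48\,b\,d^6}\ge\frac{n\sqrt T}{d^7}\ge n^{1-\varepsilon}\sqrt T .$$
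If the theorem failed for all large $n$, estimating the learner's score would decide the original formula with bounded error in time $\mathrm{poly}(|M|,T)=2^{o(m_0)}$. This contradicts ETH. □
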